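# Cooperative portfolio selection of many players under relative performance criteria: a phase transition at horizons of order log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how $n$ agents with relative performance concerns and specialized assets should invest when they cooperate, and for how long the mean field control problem describes them. The objective is their average certainty equivalent at a horizon $T$, and their preference parameters are constant. We treat CARA agents who may discard terminal wealth. We also treat self-financing CRRA agents with relative risk aversion above one, under a lower bound on $n$, using logarithmic certainty equivalents. For constant market coefficients and heterogeneous agents, we determine the optimal welfare up to an error $O(1+\sqrt T)$, uniformly in $n$, together with portfolios that achieve it. There are up to three phases, separated by explicit multiples of $\log n$. The mean field portfolio applies in the first, a Merton portfolio with a larger risk tolerance in the last, and a horizon-dependent portfolio in between. For a fixed mix of types, asymptotically optimal portfolios converge to these formulas in the two outer phases. For the mean field problem with market coefficients driven by the common noise, we find the value, after an explicit normalization of the utility, up to a bounded error. Under a separation condition we also find its limit and the limiting portfolio.

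**Keywords:** Optimal investment, Relative performance, Mean field stochastic optimal control, Turnpike, Random energy model

**JEL Classification:** G11, C61

## 1 Introduction

We consider agents who each trade a bond and an assigned stock, and who compare their wealth with the population average. Each stock is driven by its own noise and by a common noise. A gain for one agent raises the benchmark of all the others. We determine the investment policy that takes this effect into account.

The competitive problem has been studied extensively. Following Espinosa and Touzi [7], Lacker and Zariphopoulou [12] found explicit equilibria under asset specialization, and dos Reis and Platonov [5, 6] obtained their counterparts for forward criteria. Park [14] allows random coefficients and formulates the limit as control of McKean–Vlasov dynamics, which is a cooperative problem [1]. The closest work on cooperation that we know is by Chouhan and Thirumulanathan [2]. They study the summed criteria of mean–variance managers who trade a single stock, so idiosyncratic noise is absent.

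Two steps in [14] lead to our question. First, the population's exposure is held fixed during the optimization. The resulting portfolio is therefore an equilibrium, and it need not solve the control problem (Remark 2). Second, the utility is evaluated at the conditional law of average wealth given the common noise, which replaces the average by its conditional expectation. For equilibria, this replacement changes the portfolios by $O(1/n)$ at every horizon; compare [14, Theorem 5] with [12, Theorem 3]. *What is the cooperative optimum, and is the replacement still harmless?*

We show that it is harmless only up to horizons of order $\log n$. Let a CARA agent have risk tolerance $\delta_i$ and competition weight $\theta_i$. Let her stock have excess return $\mu_i$, idiosyncratic volatility $\nu_i$ and common volatility $\sigma_i$. With constant coefficients and free disposal of terminal wealth, the portfolio

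$$
\pi_i^*=\frac{\mu_i}{\nu_i^2/s_i+\sigma_i^2/\hat\delta_i},\qquad \hat\delta_i=\delta_i+\frac{\theta_i\bar\delta}{1-\bar\theta},
$$

combined with a cap on terminal wealth, is optimal up to $O(1+\sqrt T)$. Bars denote population averages, and $\hat\delta_i$ is the effective risk tolerance of the single stock game [12, Corollary 4]. Cooperating agents always apply $\hat\delta_i$ to common risk. Their tolerance $s_i$ for idiosyncratic risk equals $\delta_i$ at short horizons, as in the mean field problem. It rises to $\hat\delta_i$ as $T/\log n$ crosses an explicit interval.

The transition comes from an average of $n$ independent lognormal densities in the dual problem. This average is a partition function of Derrida's random energy model [4], whose moments were studied in [8]. In the middle phase, the dual variables place it exactly at its critical point. We use entropic duality as in [3], a Jensen estimate familiar from channel resolvability [11], and Shtarkov's sum [15]. Our limit theorems for portfolios are turnpike theorems in the sense of [9]. That destroying resources can raise welfare under an external benchmark was observed, in a habit model, in [13].

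Free disposal is a real assumption in our CARA results, although it has no effect on equilibria, since no agent gains by discarding her own wealth. In the CRRA results it is replaced by self-financing trading. Unlike [14], we keep the preference parameters constant and do not let market coefficients depend on wealth.

Section 2 sets up the problem and proves a duality estimate. Section 3 treats CARA preferences, Section 4 treats CRRA preferences, and Section 5 concludes.

## 2 Underlying spaces and preliminaries

Let $W^0,W^1,\dots,W^n$ be independent Brownian motions with augmented filtration $(\mathcal F_t)$. Let $(\mathcal F^0_t)$ be the augmented filtration of $W^0$, and let $\mathbb E^1$ denote conditional expectation given $W^0$. The bond has zero interest rate, and the stock of agent $i$ has return

$$
dR_i=\mu_i\,dt+\nu_i\,dW^i+\sigma_i\,dW^0,\qquad \Sigma_i=\nu_i^2+\sigma_i^2 .
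$$

The coefficients are bounded $(\mathcal F^0_t)$-progressive processes on $[0,\infty)$. We assume that $\sigma_i\ge0$ and that $\mu_i,\nu_i$ are bounded below by a positive constant. The constants $\delta_i>0$ and $\theta_i\in(0,1]$ satisfy $q:=1-\bar\theta>0$. We put $\hat\delta_i=\delta_i+\theta_i\bar\delta/q$, and note that the average of the $\hat\delta_i$ is $\bar\delta/q$.

For a vector $Y$ of $n$ variables in $L^2(\mathcal F_T)$, the benchmark is $B(Y)=\mathbb E[\bar Y\mid\mathcal G]$. We use two choices of $\mathcal G$.

- In the **$n$-agent problem**, $\mathcal G=\mathcal F_T$, so $B(Y)=\bar Y$.
- In the **mean field problem**, $\mathcal G=\mathcal F^0_T$, so $B(Y)=\mathbb E^1[\bar Y]$. Each index then represents a class of infinitely many agents, of mass $1/n$.

**Definition 1 (Welfare).** The certainty equivalents and the welfare of $Y$ are

$$
C_i(Y)=-\delta_i\log\mathbb E\exp\Big(-\frac{Y_i-\theta_iB(Y)}{\delta_i}\Big),\qquad \mathcal W(Y)=\frac1n\sum_iC_i(Y)\in[-\infty,\infty).
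$$

Deterministic transfers that sum to zero change each $C_i$ by the amount transferred. Thus maximizing $\mathcal W$ is the Pareto problem when initial wealth can be redistributed. For a single mean field class, it amounts to maximizing expected utility.

A *density* is a positive $\mathcal F_T$-measurable variable of mean one. It is *regular* if it has moments of all real orders. Write $H(r|g)=\mathbb E[r\log(r/g)]$. Since $\mathbb E[r(\log(r/g))^-]\le\mathbb E(g-r)^+$, Pinsker's inequality gives

$$
\mathbb E\big[r\,|\log(r/g)|\big]\le H(r|g)+\sqrt{2H(r|g)}.\tag{1}
$$

Fix regular densities $L_1,\dots,L_n$, let $\mathbb E_i$ denote expectation under $\mathbb Q_i=L_i\mathbb P$, and set

$$
\Theta=\frac1n\sum_j\theta_j\,\mathbb E[L_j\mid\mathcal G],\qquad r_i=qL_i+\Theta,\qquad (\mathsf SZ)_i=Z_i+\frac{\theta_i}{q}B(Z).
$$

Each $r_i$ is a regular density. The linear map $\mathsf S$ preserves order and is the inverse of $Y\mapsto(Y_i-\theta_iB(Y))_i$. Direct substitution gives

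$$
\frac1n\sum_i\mathbb E[r_iZ_i]=\frac qn\sum_i\mathbb E_i[(\mathsf SZ)_i].\tag{2}
$$

**Proposition 1.** *(a) Every $Y$ satisfies*

$$
\mathcal W(Y)\le\frac qn\sum_i\mathbb E_i[Y_i]+\frac1n\sum_i\delta_iH(r_i|1).
$$

*(b) Let $X$ be a vector in $L^2(\mathcal F_T)$, let $g_1,\dots,g_n$ be regular densities, and put $\Delta=X+\mathsf S\big((\delta_j\log g_j)_j\big)$. Suppose that $\Delta_i\ge k_i$ for constants $k_i$, and set*

$$
\varepsilon=\frac qn\sum_i\mathbb E_i[\Delta_i-k_i]+\frac1n\sum_i\delta_iH(r_i|g_i).
$$

*Then $\hat Y=X-\Delta+k$ satisfies $\hat Y\le X$ and $\mathcal W(\hat Y)=q\bar k$. If $\mathbb E_i[Y_i-X_i]\le0$ for all $i$, then $\mathcal W(Y)\le q\bar k+\varepsilon$.*

*(c) If this $Y$ also satisfies $\mathcal W(Y)\ge q\bar k-\eta$ with $\eta\ge0$, then, for $\rho=\varepsilon+\eta$,*

$$
\frac qn\sum_i\mathbb E_i|Y_i-X_i|\le7\rho+6\sqrt{\bar\delta\rho}.
$$

*Proof.* We may assume that $\mathcal W(Y)>-\infty$. Put $Z_i=Y_i-\theta_iB(Y)$. Then $\Gamma_i=\exp((C_i(Y)-Z_i)/\delta_i)$ is a density, and

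$$
C_i(Y)=\mathbb E[r_iZ_i]+\delta_iH(r_i|1)-\delta_iH(r_i|\Gamma_i).
$$

Averaging and using (2) proves (a). Applying (2) also to $(\delta_j\log g_j)_j$ gives

$$
\mathcal W(Y)=q\bar k+\varepsilon-\frac qn\sum_i\mathbb E_i[X_i-Y_i]-\frac1n\sum_i\delta_iH(r_i|\Gamma_i).\tag{3}
$$

Moreover, $\hat Y_i-\theta_iB(\hat Y)=k_i-\theta_i\bar k-\delta_i\log g_i$, so $C_i(\hat Y)=k_i-\theta_i\bar k$. This proves (b).

For (c), each of the two terms subtracted in (3) lies in $[0,\rho]$. Put $e_i=\delta_i\log(g_i/\Gamma_i)$. By (2), (1) and the Cauchy–Schwarz inequality,

$$
\frac qn\sum_i\mathbb E_i|(\mathsf Se)_i|\le\frac1n\sum_i\mathbb E[r_i|e_i|]\le2\rho+2\sqrt{2\bar\delta\rho}.
$$

There are constants $c_i$ with $Y_i-X_i-c_i=(\mathsf Se)_i-(\Delta_i-k_i)$. The claim follows from

$$
\mathbb E_i|Y_i-X_i|\le2\,\mathbb E_i|Y_i-X_i-c_i|+|\mathbb E_i[Y_i-X_i]|.\qquad\square
$$

The next lemma turns closeness of terminal wealth into closeness of portfolios.

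**Lemma 2.** *Let $\mathbb Q$ have as density process a stochastic exponential whose integrand is bounded in norm by $c$. Let $D$ be a continuous $\mathbb Q$-supermartingale with $D(0)=0$ and $D(T)\ge\zeta$. For $t\le T$ and $u>0$,*

$$
\big(\mathbb E[1\wedge\langle D\rangle_t]\big)^2\le e^{c^2t}\big(3u^2+2\,\mathbb E^{\mathbb Q}|\zeta|/u\big).
$$

*Proof.* Let $\tau$ be the first time at which $|D|=u$, capped at $T$. Optional stopping gives $\mathbb E^{\mathbb Q}|D(\tau)|\le2\mathbb E^{\mathbb Q}D(\tau)^-\le2\mathbb E^{\mathbb Q}|\zeta|$. Hence $\mathbb Q(\tau<T)\le2\mathbb E^{\mathbb Q}|\zeta|/u$.

The increasing process in the Doob–Meyer decomposition of $D$ has mean at most $u$ at time $\tau$. Itô's formula for $D^2$ therefore gives $\mathbb E^{\mathbb Q}\langle D\rangle_\tau\le3u^2$. Finally, pass to $\mathbb P$ by the Cauchy–Schwarz inequality. The reciprocal of the density at time $t$ has $\mathbb P$-mean at most $e^{c^2t}$. $\square$

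**Definition 2.** Along a sequence of problems with $T\to\infty$, portfolios $\pi$ *converge locally* to $\pi^*$ if, for every fixed $t$,

$$
\frac1n\sum_i\mathbb E\Big[1\wedge\int_0^t|\pi_i-\pi_i^*|^2\,dt'\Big]\to0.
$$

We also use two elementary bounds. For $y\ge0$ and $0<u\le1$,

$$
\log(1+y)\le\min\{\sqrt y,\;y^u/u\}.\tag{4}
$$

If $L,L'$ are terminal values of stochastic exponentials with bounded vector integrands $\phi,\phi'$, then completing the square gives

$$
\mathbb E\sqrt{LL'}\le\exp\Big(-\frac18\operatorname{ess\,inf}\int_0^T|\phi-\phi'|^2dt\Big).\tag{5}
$$

## 3 CARA risk preferences

An admissible strategy consists of progressive portfolios $\pi_i$ with $\mathbb E\int_0^T|\pi_i|^4dt<\infty$ and retained wealths $Y_i\in L^2(\mathcal F_T)$ such that

$$
Y_i\le X_i(T),\qquad X_i(t)=x_i+\int_0^t\pi_i\,dR_i .
$$

Define

$$
\gamma_i=\frac{\sigma_i^2}{\hat\delta_i},\qquad p_i(s)=\frac{\mu_i}{\gamma_i+\nu_i^2/s}.
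$$

Given constants $s_i\in[\delta_i,\hat\delta_i]$, let $X_i^*$ be the wealth generated by $\pi_i^*=p_i(s_i)$, and put

$$
a_i=\frac{\nu_i\pi_i^*}{s_i},\qquad b_i=\frac{\sigma_i\pi_i^*}{\hat\delta_i},\qquad A_i(t)=\frac12\int_0^t\mu_i\pi_i^*\,dt'.
$$

We apply Section 2 with $L_i=L_i^0L_i^1$, where

$$
L_i^0=\mathcal E\Big(-\int b_i\,dW^0\Big)_T,\qquad L_i^1=\mathcal E\Big(-\int a_i\,dW^i\Big)_T .
$$

**Lemma 3.** *We have*

$$
X_i^*(T)=x_i+A_i(T)-s_i\log L_i^1-\hat\delta_i\log L_i^0.\tag{6}
$$

*For every admissible portfolio, $X_i-X_i^*$ is a $\mathbb Q_i$-supermartingale with quadratic variation $\int\Sigma_i(\pi_i-\pi_i^*)^2dt$.*

*Proof.* Formula (6) follows by expanding the logarithms. Since $\nu_ia_i+\sigma_ib_i=\mu_i$, the return $R_i$ is a $\mathbb Q_i$-martingale. By the Cauchy–Schwarz inequality, $\mathbb E_i\int_0^T\pi_i^2dt<\infty$. Thus $X_i-X_i^*$ is in fact a martingale. $\square$

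### 3.1 The $n$-agent problem

In this subsection the market coefficients are constant. Let $V_n(T)$ be the supremum of $\mathcal W(Y)$ over admissible strategies. Define

$$
\Phi_i=\max_{s\in[\delta_i,\hat\delta_i]}\Big\{\frac12\mu_ip_i(s)T-(s-\delta_i)\log n\Big\}.\tag{7}
$$

The expression in braces has derivative $\frac12\alpha_i(s)^2T-\log n$, where $\alpha_i(s)=\mu_i\nu_i/(\nu_i^2+s\gamma_i)$ is nonincreasing. Put

$$
\tau_i^-=\frac2{\alpha_i(\delta_i)^2},\qquad \tau_i^+=\frac2{\alpha_i(\hat\delta_i)^2}.
$$

We take $s_i$ to be the smallest maximizer in (7). Then $a_i=\alpha_i(s_i)$ and

$$
\pi_i^*=\begin{cases}
p_i(\delta_i), & T\le\tau_i^-\log n,\\[1mm]
\big(\mu_i-\nu_i\sqrt{2\log n/T}\,\big)/\gamma_i, & \tau_i^-\log n<T\le\tau_i^+\log n,\\[1mm]
p_i(\hat\delta_i), & T>\tau_i^+\log n.
\end{cases}\tag{8}
$$

The middle range is empty if $\gamma_i=0$. The last value is the Merton portfolio $\hat\delta_i\mu_i/\Sigma_i$. All the $a_i$ and $b_i$ lie in $[0,c]$, where $c=\max_i\hat\delta_i\mu_i/(\delta_i\sqrt{\Sigma_i})$.

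Our first main result determines the welfare for every population size and horizon.

**Theorem 4.** *For all $n\ge1$ and $T>0$,*

$$
-\bar\delta\log\big(3+\min\{n,c\sqrt T\}\big)\le V_n(T)-q(\bar x+\bar\Phi)\le\bar\delta\big(2+\min\{\sqrt{\log n},c\sqrt T\}\big).\tag{9}
$$

*The lower bound is achieved by the portfolios (8) with the retained wealths*

$$
Y_i=\min\big\{X_i^*(T),\;x_i+\Phi_i-\hat\delta_i\log G\big\},\qquad G=\max_j\max\{L_j/n,\;L_j^0\}.
$$

*For deterministic portfolios $\pi_i$ and arbitrary retained wealths, the upper bound on the welfare decreases by*

$$
\frac q{2n}\sum_i\gamma_i\int_0^T(\pi_i-\pi_i^*)^2dt.\tag{10}
$$

*Proof. Lower bound.* Put $k_i=x_i+\Phi_i$. Formula (6) can be written as

$$
X_i^*(T)=k_i-\delta_i\log L_i-(s_i-\delta_i)\log(L_i/n)-(\hat\delta_i-s_i)\log L_i^0 .
$$

Both $L_i/n$ and $L_i^0$ are at most $G$. Hence

$$
Y_i\ge k_i-\delta_i\log(L_i+G)-(\hat\delta_i-\delta_i)\log G.
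$$

The caps give $\theta_i\bar Y\le\theta_i\bar k-(\hat\delta_i-\delta_i)\log G$. Subtracting, we obtain $C_i(Y)\ge k_i-\theta_i\bar k-\delta_i\log(1+\mathbb EG)$.

Now $\mathbb EG\le1+\mathbb E\max_jL_j^0$, and the last expectation is at most $n$. It is also at most

$$
\mathbb E\max_{0\le b\le c}e^{-bW_T^0-b^2T/2}\le1+c\sqrt T.
$$

Indeed, the ranges $-W_T^0<0$ and $-W^0_T>cT$ contribute $1/2$ each. The remaining range contributes $cT$ times the Gaussian density of $W_T^0$ at zero. Averaging over $i$ proves the lower bound.

*Upper bound.* If $f\ge0$ is a function of the Brownian motions other than $W^i$, then

$$
\mathbb E_i[f/L_i^0\mid W^i]=\mathbb Ef.\tag{11}
$$

In particular, $\mathbb E_i[\Theta/L_i^0\mid W^i]\le1+L_i^1/n$. Jensen's inequality gives

$$
\mathbb E_i\log\Theta\le H(L_i^0|1)+\mathbb E_i\log(1+L_i^1/n).
$$

Write $h_i=a_i^2T/2=H(L_i^1|1)$. By convexity of entropy,

$$
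H(r_i|1)\le q\big(H(L_i^0|1)+h_i\big)+\frac1n\sum_j\theta_j\mathbb E_j\log\Theta-\bar\theta\log\bar\theta .
$$

Since $\bar\delta\theta_i=q(\hat\delta_i-\delta_i)$, Proposition 1(a) yields

$$
\mathcal W(Y)\le\frac qn\sum_i\Big\{\mathbb E_i[X_i(T)]+\hat\delta_iH(L_i^0|1)+\delta_ih_i+(\hat\delta_i-\delta_i)\,\mathbb E_i\log\Big(1+\frac{L_i^1}n\Big)\Big\}-\bar\delta\bar\theta\log\bar\theta.\tag{12}
$$

By Lemma 3, the first two terms in braces sum to at most $x_i+A_i(T)-s_ih_i$.

Under $\mathbb Q_i$, the variable $\log(L_i^1/n)$ has mean $z_i=h_i-\log n$ and variance $2h_i$. Its positive part therefore has mean at most $\frac12\big(z_i+\sqrt{z_i^2+2h_i}\big)$. Using also $h_i\le|z_i|+\log n$, we obtain

$$
\mathbb E_i\log(1+L_i^1/n)\le z_i^++\log2+\tfrac12+\sqrt{\min\{h_i,\log n\}/2}.
$$

Optimality in (7) forces $s_i=\hat\delta_i$ if $z_i>0$, and $s_i=\delta_i$ if $z_i<0$. In all cases $(\hat\delta_i-\delta_i)z_i^+=(s_i-\delta_i)z_i$, and so

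$$
A_i(T)-(s_i-\delta_i)h_i+(\hat\delta_i-\delta_i)z_i^+=\Phi_i .
$$

The upper bound follows because $\frac qn\sum_i(\hat\delta_i-\delta_i)=\bar\delta\bar\theta$ and $\bar\theta(\log2+\frac12-\log\bar\theta)<2$.

*Deterministic portfolios.* The derivation of (12) remains valid if $b_i$ is replaced by $\sigma_i\pi_i(t)/\hat\delta_i$ and $a_i$ is unchanged. Since $\mu_i-\nu_ia_i=\gamma_i\pi_i^*$, we then have

$$
\mathbb E_i[X_i(T)]+\hat\delta_iH(L_i^0|1)=x_i+\gamma_i\int_0^T\Big(\pi_i^*\pi_i-\frac12\pi_i^2\Big)dt.\tag{13}
$$

Completing the square gives (10). $\square$

**Remark 1.** Consider identical agents with $\sigma>0$ and $T=\tau\log n$. If $\tau>\tau^-$, then (9) and (10) show that the mean field portfolio $p(\delta)$ loses an amount of order $T$, however wealth is discarded. For example, $\delta=\mu=\nu=\sigma=1$ and $\theta=1/2$ give

$$
\pi^*=\tfrac23\quad(\tau\le\tfrac92),\qquad \pi^*=2-2\sqrt{2/\tau}\quad(\tfrac92<\tau\le8),\qquad \pi^*=1\quad(\tau>8).
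$$

Our second main result shows that, in the outer phases, the formulas in (8) are the limits of all asymptotically optimal portfolios, with no restriction to deterministic ones.

**Theorem 5.** *Fix $m$ types $(x,\delta,\theta,\mu,\nu,\sigma)$, each represented by $n/m$ agents. Consider a sequence of problems with $T\to\infty$ and $T/\log n\to\tau\in[0,\infty]$, where $\tau\notin[\tau_i^-,\tau_i^+]$ for every $i$. If admissible strategies satisfy $\mathcal W(Y)\ge V_n(T)-o(1)$, their portfolios converge locally to*

$$
\pi_i^*=\begin{cases}p_i(\delta_i),&\tau<\tau_i^-,\\ p_i(\hat\delta_i),&\tau>\tau_i^+.\end{cases}
$$

*This includes every fixed population, for which $\tau=\infty$.*

*Proof.* Let $F=\{i:\tau>\tau_i^+\}$. For large $T$, we have $s_i=\hat\delta_i$ on $F$ and $s_i=\delta_i$ off $F$. Thus $a_i$ and $b_i$ depend only on the type. Since $\mathbb E_i(L_i^1)^u=e^{u(1+u)h_i}$ for all real $u$, there is $u\in(0,1/2]$ such that

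$$
\mathbb E_i(n/L_i^1)^u\to0\quad(i\in F),\qquad \mathbb E_i(L_i^1/n)^u\to0\quad(i\notin F).\tag{14}
$$

Set $\Lambda_i=L_i$ for $i\in F$ and $\Lambda_i=L_i^0$ otherwise. We apply Proposition 1 with

$$
X=X^*(T),\qquad g_j=qL_j+\Psi,\qquad \Psi=\frac1n\sum_l\theta_l\Lambda_l .
$$

By (6),

$$
\Delta_i=x_i+A_i(T)+\delta_i\log\frac{g_i}{L_i}+\frac{\theta_i}{qn}\sum_j\delta_j\log\frac{g_j}{\Lambda_i}.\tag{15}
$$

The log-sum inequality gives

$$
H(r_j|g_j)\le\mathbb E\Big[\Theta\log\frac\Theta\Psi\Big]=\frac1n\sum_i\theta_i\,\mathbb E_i\log\frac\Theta\Psi .
$$

To prove $\varepsilon\to0$, it suffices to find constants $k_i\le\Delta_i$ such that $\mathbb E_i[\Delta_i-k_i]\to0$, and to show that $\mathbb E_i\log(\Theta/\Psi)\le o(1)$. There are finitely many types, so the estimates below are uniform in $i$ and $j$.

*Case $i\in F$.* Put $w_{ij}=q\mathbf 1_{\{j=i\}}+\theta_i/n$. Then $g_j=w_{ij}L_i+f$, where $f\ge0$ does not involve $W^i$ and $\mathbb Ef\le1$. Define $k_i$ by replacing each ratio $g_j/L_i$ in (15) by $w_{ij}$. By (11), Jensen's inequality, (4) and (14),

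$$
0\le\mathbb E_i\log\frac{g_j}{w_{ij}L_i}\le\mathbb E_i\log\Big(1+\frac n{\theta_iL_i^1}\Big)\to0.
$$

The same upper bound holds for $\mathbb E_i\log(\Theta/\Psi)$. Indeed, $\Psi\ge\theta_iL_i/n$, and $\Theta-\theta_iL_i/n$ has the properties required of $f$.

*Case $i\notin F$.* Here $T=O(\log n)$. Put $I=\{l\notin F:b_l=b_i\}$ and $w=\frac1n\sum_{l\in I}\theta_l\ge\theta_i/m$. Write

$$
\Psi=wL_i^0+\Psi',\qquad \Theta=\frac{L_i^0}n\sum_{l\in I}\theta_lL_l^1+\Theta'.
$$

Define $k_i$ by replacing $g_i/L_i$ by $q$, and each $g_j/\Lambda_i$ by $w$, in (15). Then $k_i\le\Delta_i$.

Call a nonnegative $f$ not involving $W^i$ *small* if $\mathbb E_i\sqrt{f/L_i^0}=\mathbb E\sqrt{L_i^0f}\to0$. By (5), $L_j$ is small for $j\ne i$.

The variables $\Psi'$ and $\Theta'$ are also small. To see this, note that the contribution of a type $l\notin I$ is at most $L_l^0y$, where $y=1$ or $y=\frac1n\sum_{j\text{ of type }l}L_j^1$. If $b_l\ne b_i$, use (5), the independence of $y$ from $W^0$, and $\mathbb Ey\le1$. If $b_l=b_i$, then $l\in F$ and $y$ has the second form. In that case

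$$
\mathbb Ey^{1-u}\le n^u\,\mathbb E(L_l^1)^{1-u}=\mathbb E_l(n/L_l^1)^u\to0,
$$

and hence $\mathbb E\sqrt y\to0$.

It follows from (4) that $\mathbb E_i\log(g_j/(wL_i^0))\to0$ for $j\ne i$. Since $\Psi$ does not involve $W^i$, (11) gives

$$
\mathbb E_i\log\frac{g_i}{qL_i}\le\mathbb E_i\log\Big(1+\frac1{qL_i^1}\Big)\le q^{-1/2}\,\mathbb E\sqrt{L_i^1}\to0.
$$

The remaining term satisfies $\mathbb E_i\log(g_i/(wL_i^0))=h_i+O(1)$. It has weight $O(1/n)$ in (15), so its contribution vanishes. Thus $\mathbb E_i[\Delta_i-k_i]\to0$.

Finally, use $\Psi\ge wL_i^0$ and apply Jensen's inequality over the $W^l$ with $l\in I\setminus\{i\}$. By (4) and (14),

$$
\mathbb E_i\log\frac\Theta\Psi\le\mathbb E_i\log\Big(1+\frac{L_i^1}{nw}+\frac{\Theta'}{wL_i^0}\Big)\to0.
$$

We have proved that $\varepsilon\to0$. Proposition 1(b) gives $V_n(T)\ge q\bar k$. By Lemma 3, part (c) applies and yields $\frac1n\sum_i\mathbb E_i|Y_i-X_i^*(T)|\to0$. Apply Lemma 2 with $D=X_i-X_i^*$ and $\zeta=Y_i-X_i^*(T)$, average over $i$, and then let its parameter $u$ decrease to zero. $\square$

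### 3.2 The mean field stochastic optimal control

We now take $\mathcal G=\mathcal F_T^0$ and allow random market coefficients. Choose $s_i=\delta_i$, so that

$$
\pi_i^*=\frac{\mu_i}{\nu_i^2/\delta_i+\sigma_i^2/\hat\delta_i}.\tag{16}
$$

The utility in [14] has the form $-\exp\big(-(Y_i-\theta_iB(Y))/\delta_i+K_i(T)\big)$, with an absolutely continuous process $K_i$. We choose $K_i=(A_i-\theta_i\bar A)/\delta_i$. The value of the control problem is then

$$
V_{\mathrm{MF}}(T)=\sup\mathcal W\big(Y-A(T)\big).
$$

For deterministic coefficients, this choice only subtracts the constant $q\bar A(T)$ from the welfare. Define

$$
w_i=\frac1n\sum_{j:\,b_j=b_i}\theta_j,\qquad v=q\bar x+\bar\delta\Big(q\log q+\frac1n\sum_i\theta_i\log w_i\Big),
$$

where $b_j=b_i$ means equality of processes.

**Theorem 6.** *For every $T$,*

$$
v\le V_{\mathrm{MF}}(T)\le q\bar x .
$$

*The value $v$ is achieved by (16), with retained wealths $Y_i$ that depend only on $W^0$ and $W^i$. Suppose in addition that*

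$$
\operatorname{ess\,inf}\int_0^T(b_i-b_j)^2dt\to\infty\quad\text{whenever }b_i\ne b_j.\tag{17}
$$

*Then $V_{\mathrm{MF}}(T)\to v$ as $T\to\infty$, and the portfolios of all strategies that are optimal up to $o(1)$ converge locally to (16).*

Condition (17) holds automatically for constant coefficients, and for a single class with random coefficients.

*Proof.* Since $\mathbb E^1L_j^1=1$, we have $\Theta=\frac1n\sum_j\theta_jL_j^0$. Apply Proposition 1 with $X=X^*(T)-A(T)$ and $g_j=r_j$. By (6),

$$
\Delta_i=x_i+\delta_i\log\frac{r_i}{L_i}+\frac{\theta_i}{qn}\sum_j\delta_j\,\mathbb E^1\log\frac{r_j}{L_i^0}.
$$

Since $r_i\ge qL_i$ and $r_j\ge w_iL_i^0$, we may take

$$
k_i=x_i+\delta_i\log q+\frac{\theta_i\bar\delta}q\log w_i .
$$

Then $q\bar k=v$, and the retained wealths $\hat Y+A(T)$ have the stated form. Also,

$$
\mathbb E_i\Delta_i=x_i-\delta_iH(L_i|r_i)-\frac{\theta_i}{qn}\sum_j\delta_jH(L_i^0|r_j)\le x_i .
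$$

Thus $q\bar k+\varepsilon\le q\bar x$, which proves the first assertion.

By (4),

$$
\mathbb E_i\log\frac{r_i}{qL_i}\le q^{-1/2}\sum_j\mathbb E\sqrt{L_iL_j^0},
$$

$$
\mathbb E\Big[L_i^0\log\frac{r_j}{w_iL_i^0}\Big]\le w_i^{-1/2}\Big(\mathbb E\sqrt{L_i^0L_j}+\sum_{l:\,b_l\ne b_i}\mathbb E\sqrt{L_i^0L_l^0}\Big).
$$

Every $a_j$ is bounded below by a positive constant. Hence (5) and (17) show that both right-hand sides vanish, and so $\varepsilon\to0$. Proposition 1 and Lemma 2 complete the proof as before. $\square$

**Remark 2.** For one class, (16) becomes $\delta\mu/(\nu^2+q\sigma^2)$, which is the portfolio of [14, Theorem 6]. With constant coefficients and no disposal, a constant portfolio $\pi$ has welfare

$$
qx+\Big(q\mu\pi-\frac{\pi^2}{2\delta}(\nu^2+q^2\sigma^2)\Big)T .
$$

So, without disposal, the portfolio of [14] is not optimal even among constant ones. It falls short of the optimum in Theorem 6 by $\theta\nu^2(\pi^*)^2T/(2\delta)+O(1)$. With disposal, the same portfolio is asymptotically optimal. For several classes, (16) generally differs from the equilibrium, since it does not depend on the other classes' market coefficients.

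## 4 CRRA risk preferences

Now $\delta_i\in(0,1)$ is a relative risk tolerance and $\pi_i$ is a fraction of wealth:

$$
dX_i=\pi_iX_i\,dR_i,\qquad X_i(0)=e^{x_i}.
$$

A progressive portfolio is admissible if $\int_0^T\pi_i^2dt<\infty$ almost surely, $\mathbb E\int_0^T|\pi_iX_i|^4dt<\infty$, and $\log X_i(T)\in L^2$. Bounded portfolios are admissible. No wealth may be discarded.

Put $\kappa_i=\delta_i/(1-\delta_i)$ and $\hat\kappa_i=\kappa_i+\theta_i\bar\kappa/q$. The power utility with geometric benchmark is a negative multiple of

$$
\exp\Big(-\frac{\log X_i(T)-\theta_iB(\log X(T))}{\kappa_i}\Big).
$$

The average logarithmic certainty equivalent is therefore $\mathcal W(\log X(T))$, with $\kappa$ in place of $\delta$. Throughout this section, we use the earlier notation with the substitutions

$$
\delta_i\to\kappa_i,\qquad \hat\delta_i\to\hat\kappa_i,\qquad X_i\to\log X_i,\qquad \gamma_i=\Sigma_i+\sigma_i^2/\hat\kappa_i.\tag{18}
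$$

We first check that Lemma 3 survives. Formula (6) follows by expansion as before. Now $\mu_i-\nu_ia_i-\sigma_ib_i=\Sigma_i\pi_i^*$. Consequently $D_i=\log(X_i/X_i^*)$ equals $M_i-\frac12\langle M_i\rangle$, where $M_i$ is a local $\mathbb Q_i$-martingale with $d\langle M_i\rangle=\Sigma_i(\pi_i-\pi_i^*)^2dt$.

Thus $e^{D_i}$ is a $\mathbb Q_i$-supermartingale. Since $D_i(T)$ is $\mathbb Q_i$-integrable, conditional Jensen's inequality shows that $D_i$ is a supermartingale too. Localization and optional stopping give

$$
\mathbb E_i[D_i(T)]\le-\frac12\,\mathbb E_i\int_0^T\Sigma_i(\pi_i-\pi_i^*)^2dt.\tag{19}
$$

Formula (13) also holds under (18). It remains to replace disposal by trading. We use a bounded version of the suicide strategies of Harrison and Pliska [10].

**Proposition 7.** *In the $n$-agent problem, assume that $\theta_i<n\kappa_i$ for all $i$. In the mean field problem, no such assumption is needed. Let $Y_i\le\log X_i^*(T)$, and suppose that each $e^{Y_i}$ has moments of all real orders. Then there is a sequence of bounded portfolios along which*

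$$
\mathcal W(\log X(T))\to\mathcal W(Y).
$$

*The same holds after subtracting $A(T)$ from both arguments.*

*Proof.* Put $d_i=\log X_i^*(T)-Y_i\ge0$. First replace $d_i$ by $d_i\wedge N$, and then by its conditional expectation given $\mathcal F_{t_0}$. By dominated convergence, the resulting change in welfare vanishes as $t_0\uparrow T$ and then $N\to\infty$. We may therefore assume that $0\le d_i\le N$ and that $d_i$ is $\mathcal F_{t_0}$-measurable, with $t_0<T$.

Choose an integer $J$ such that $\theta_i<nJ\kappa_i$ for all $i$, taking $J=1$ in the $n$-agent problem. Fix $t_1\in(t_0,T)$ and divide $[t_1,T]$ into $nJ$ intervals $I_{j,l}$, where $j\le n$ and $l\le J$.

For $\lambda>0$, let $\xi_{j,l}$ be the change in the log wealth of agent $j$ caused by adding $\lambda$ to $\pi_j^*$ during $I_{j,l}$, until this change reaches $-d_j$. While the extra position is held,

$$
d\xi_{j,l}=\lambda(\nu_j\,dW^j+\sigma_j\,dW^0)+\Big(\lambda(\mu_j-\Sigma_j\pi_j^*)-\frac12\lambda^2\Sigma_j\Big)dt .
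$$

Hence $\xi_{j,l}\ge-N$, and $\xi_{j,l}(T)\to-d_j$ in probability as $\lambda\to\infty$.

Let $\Xi=\sum_{j,l}\xi_{j,l}$ and fix $\beta\in(0,1)$. Only one summand moves at a time. While $\xi_{j,l}$ moves, the relative drift of $e^{\beta\Xi}$ is

$$
\beta\lambda(\mu_j-\Sigma_j\pi_j^*)-\frac12\beta(1-\beta)\lambda^2\Sigma_j,
$$

which is negative for large $\lambda$. Then $\mathbb Ee^{\beta\Xi(T)}\le1$. As $\Xi$ is bounded below, it follows that $\Xi(T)\to-J\sum_jd_j$ in $L^1$.

Agent $j$ uses just one interval $I_{j,l_j}$. The index $l_j$ is uniform on $\{1,\dots,J\}$ and is a function of $W^j_{t_1}-W^j_{t_0}$. It is therefore independent of $\big(W^0,(\xi_{j,l})_l\big)$. Put $\xi_j=\xi_{j,l_j}(T)$. In both problems,

$$
B(\xi)=\frac{\mathbb E[\Xi(T)\mid\mathcal G]}{nJ}\to-B(d)\quad\text{in }L^1 .
$$

Choose $\varrho>1$ and $\beta<1$ with $\varrho\,\theta_i/(nJ\kappa_i)\le\beta$ for all $i$. By Jensen's inequality, $e^{\theta_iB(\xi)/\kappa_i}$ is bounded in $L^\varrho$ for large $\lambda$.

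The exponential inside $C_i(\log X^*(T)+\xi)$ is the product of this variable, the bounded variable $e^{-\xi_i/\kappa_i}$, and a fixed variable with all moments. It is therefore uniformly integrable, and it converges in probability to the exponential inside $C_i(Y)$. This proves the claim. Subtracting $A(T)$ only introduces a further bounded factor. $\square$

### 4.1 The $n$-agent problem

Let the market coefficients be constant, and let $V_n(T)=\sup\mathcal W(\log X(T))$.

**Theorem 8.** *Assume that $\delta_i\in(0,1)$ and $\theta_i<n\kappa_i$ for all $i$. Under the substitutions (18), the bounds (9), the improvement (10) and Theorem 5 hold for self-financing portfolios. The lower bound in (9) is approached or exceeded by bounded portfolios that agree with (8) until arbitrarily close to $T$.*

*Moreover, in all three phases, every admissible portfolio with welfare at least $V_n(T)-\eta$ satisfies*

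$$
\frac q{2n}\sum_i\mathbb E_i\int_0^T\Sigma_i(\pi_i-\pi_i^*)^2dt\le\eta+\bar\kappa\big(2+c\sqrt T+\log(3+c\sqrt T)\big).\tag{20}
$$

*Proof.* The proofs of Theorems 4 and 5 use the wealth dynamics only through Lemma 3 and (13), which we have checked under (18). The bound $a_i,b_i\le c$ also remains valid. Disposal is used only to obtain the lower bounds on $V_n(T)$. The retained wealths used for these bounds have all exponential moments, so Proposition 7 supplies the same lower bounds here.

For (20), retain the negative term from (19) in (12), and compare the result with the lower bound in (9). $\square$

Here $\gamma_i>0$ even when $\sigma_i=0$, so the middle phase is always present for $n\ge2$. In the last phase, the portfolio is Merton's with relative risk tolerance $\hat\kappa_i/(1+\hat\kappa_i)$.

### 4.2 The mean field stochastic optimal control

We again allow random market coefficients, take $s_i=\kappa_i$, and put $V_{\mathrm{MF}}(T)=\sup\mathcal W(\log X(T)-A(T))$. This corresponds to the factor $K_i=\exp((A_i-\theta_i\bar A)/\kappa_i)$ in the power utility of [14].

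**Theorem 9.** *Assume that $\delta_i\in(0,1)$ for all $i$, and use the substitutions (18). Then $v\le V_{\mathrm{MF}}(T)\le q\bar x$ for every $T$. Under (17), we have $V_{\mathrm{MF}}(T)\to v$, and all self-financing portfolios that are optimal up to $o(1)$ converge locally to*

$$
\pi_i^*=\frac{\mu_i}{\Sigma_i+\nu_i^2/\kappa_i+\sigma_i^2/\hat\kappa_i}.
$$

*Proof.* Repeat the proof of Theorem 6 with the CRRA form of Lemma 3. Proposition 7, applied to $\hat Y+A(T)$, gives $V_{\mathrm{MF}}(T)\ge v$. $\square$

For one class, this limit is $\delta\mu/(\Sigma-(1-\delta)\theta\sigma^2)$, the portfolio of [14, Theorem 10]. Thus a homogeneous cooperative population, facing a distant horizon, initially trades as a competitive one would.

## 5 Conclusion

With constant market coefficients, mean field control gives the cooperative $n$-agent welfare to leading order at long horizons as long as $T\le\tau_i^-\log n$ for every agent. Beyond her threshold, an agent's tolerance for idiosyncratic risk increases, and it reaches her tolerance for common risk at $T=\tau_i^+\log n$. This holds for CARA agents with free disposal, and for self-financing CRRA agents under the assumptions of Theorem 8.

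We have not proved local convergence of optimal portfolios in the middle phase. There we have the value, the stability bound (10), and, for CRRA agents, the time-averaged estimate (20) under the measures $\mathbb Q_i$. The CARA problem without disposal also remains open.
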